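\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.57cm]{geometry}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\att}{\tau^{ATT}}
\newcommand{\hatt}{\hat\tau^{ATT}}

\begin{document}

\title{Propensity score with factor loadings: a short proof of asymptotic normality under a corrected rate condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighting on a propensity score built from estimated factor loadings is a convenient way to adjust for latent confounding in a panel with $N$ units and $T_0$ pre-treatment periods. Forino, Mercatanti and Morelli state that, if $\sqrt{T_0}/N\to0$, the resulting estimator of the ATT has the same normal limit as when the loadings are known. That statement is false, even with i.i.d.\ Gaussian errors. We give a short, self-contained proof of a corrected theorem with the same estimator and the same limit. The conclusion holds under the original assumptions if $N/T_0\to0$. It extends to $\sqrt N/T_0\to0$ under a fourth-moment bound and a weak exogeneity condition. Three counterexamples show that neither ratio can be allowed to be merely bounded, and that neither added condition can be deleted. The proof uses no limit theory for principal components.
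\end{abstract}

\section{Introduction}

In July 2025, \citet{FMM}, hereafter FMM, introduced a weighting estimator of the average treatment effect on the treated (ATT) and used it to study how European stock returns responded to the Paris Agreement. The estimator extracts factor loadings from pre-treatment outcomes by principal component analysis (PCA), fits a logistic propensity score on them, and reweights the controls by the fitted odds. Its standard errors rest on the main theorem of that paper, according to which estimating the loadings has no first-order effect.

The question of when principal components may be treated as observed regressors has a long history. With the two panel dimensions interchanged to match the present setting, \citet{BN06} show that $\sqrt N/T_0\to0$ suffices for linear regression, and \citet{GP14} find an asymptotic bias when this ratio has a positive limit. \citet{BN08} consider extremum estimators, while \citet{SC85} study the bias that small measurement errors produce in logistic regression. In the causal literature, \citet{GM16} propose matching on estimated loadings, and \citet{WX26} find, for a balancing estimator, a bias of the order of the inverse length of the window used to estimate the loadings. A separate strand has shortened the theory of PCA itself. \citet{BN20,BN23} replace term-by-term calculations with matrix norm bounds and a convenient choice of rotation, and \citet{Bar22} emphasizes the comparison with least squares on the true factors. Our first lemma uses these ideas. Our second combines the convexity argument of \citet{HP93} with the usual linearization of weighting estimators \citep{LD04}. We know of no argument for the theorem of FMM other than their own.

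We make two contributions. The first is negative: the theorem cannot be proved as printed, because it is false. The second is an elementary proof of a corrected version, based on three observations. The estimator depends on the estimated loadings only through their column space, so the loadings need not be identified. In a suitable basis, their squared distances from the least squares loadings, \emph{summed over all units}, tend to zero. Finally, the fourth powers of the loading errors also have a vanishing sum, so that a single Cauchy--Schwarz inequality removes all terms that are nonlinear in these errors. We thereby dispense with the distribution theory of \citet{BN13}, the distinct-eigenvalue restriction, a separate limit law for the logistic coefficients, and the decomposition of the variance into first- and second-step components.

Section 2 recalls the original theorem and locates the gaps in its proof. Section 3 gives the assumptions and the corrected theorem. Section 4 presents the counterexamples, and Section 5 closes the paper. The proofs are in the Appendix.

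\section{The original theorem}

Theorem 3.1 of FMM asserts the limit \eqref{eq:clt} below for $N,T_0\to\infty$ with $\sqrt{T_0}/N\to0$. This rate is the one under which \citet{BN13} obtain a normal limit for a \emph{single} estimated loading. It allows $T_0$ to grow arbitrarily slowly relative to $N$, although the estimator of the ATT accumulates the errors of all $N$ loadings.

The difference matters at three points of the original proof. First, in the mean value expansion of the logistic score, the derivative at the intermediate point is replaced by the derivative at the true loadings. This discards a quadratic term of order $\sqrt N/T_0$. Second, remainders that are $o_p(T_0^{-1/2})$ for each fixed unit are dropped after being summed over units and divided by $\sqrt N$. Third, the weighted control mean is expanded in the logistic coefficients but not in the loadings, which also enter the weights directly. Section 4 shows that these steps cannot all be repaired under the stated hypotheses.

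\section{The methodology}

\subsection{Setup and assumptions}

Units $i=1,\dots,N$ are untreated in periods $t\le T_0$ and may be treated in period $T=T_0+1$. We write $Z_i\in\{0,1\}$ for the treatment, and $Y_i(0)$, $Y_i(1)$ and $Y_i$ for the potential and observed outcomes in period $T$. The estimand is
\[
\att=\tau_1-\tau_0,\qquad \tau_z=\E[Y_i(z)\mid Z_i=1].
\]
Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, $M$ and $C$ are constants that do not depend on $(N,T_0)$, and sums over time run up to $T_0$.

\begin{assumption}\label{a1}
No interference and a single version of the treatment.
\end{assumption}

In particular, $Y_i=Z_iY_i(1)+(1-Z_i)Y_i(0)$.

\begin{assumption}\label{a2}
Approximate factor structure.
\end{assumption}

The $T_0\times N$ matrix of pre-treatment outcomes is $\bY=F\Lambda'+\Xi$, with entries $\lambda_i'F_t+\xi_{it}$. The number $r$ of factors is fixed and known, and $F'F/T_0=\mathbf I_r$. For all $i$, $s$ and $t$,
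\begin{align}
&\sum_s\Big|\sum_i\E[\xi_{is}\xi_{it}]\Big|\le MN,
&&\operatorname{Var}\Big(\sum_i\xi_{is}\xi_{it}\Big)\le MN,\label{eq:err1}\\
&\E\Big\|\sum_i\lambda_i\xi_{it}\Big\|^2\le MN,
&&\E\Big\|\sum_tF_t\xi_{it}\Big\|^2\le MT_0.\label{eq:err2}
\end{align}
These four bounds allow serial and cross-sectional dependence. They are all that we retain of the standard conditions on the errors that FMM take from \citet{BN13}.\footnote{The first bound follows from summable autocovariances, and the second is usually imposed with a fourth moment in place of the variance. The last two follow from summable covariances when the errors are centred and independent of the factors and loadings. See also Assumption E of \citet{Bai03} and Assumptions A1 and A3 of \citet{BN20}.} We do not require $\Lambda'\Lambda$ to be diagonal or to have distinct eigenvalues.

\begin{assumption}\label{a3}
Logistic selection on the loadings.
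\end{assumption}

Given $\lambda_i$, the treatment $Z_i$ is independent of $(Y_i(0),Y_i(1))$ and equals one with probability $e_i=G(\lambda_i'\beta)$, where $G(v)=1/(1+\exp(-v))$. For $x\in\mathbb R^r$ put
\begin{gather*}
U_{1i}=Z_i(Y_i-\tau_1),\qquad
U_{0i}(x)=(1-Z_i)\exp(x'\beta)(Y_i-\tau_0),\\
S_i(x)=x\{Z_i-G(x'\beta)\}.
\end{gather*}
We omit the argument when $x=\lambda_i$. Since $\exp(\lambda_i'\beta)=e_i/(1-e_i)$, conditioning on $\lambda_i$ shows that $U_{1i}$, $U_{0i}$ and $S_i$ have mean zero, and that
\[
\eta:=\E[Z_i]=\E[(1-Z_i)\exp(\lambda_i'\beta)]>0.
\]

\begin{assumption}\label{a4}
Sampling from the super-population.
\end{assumption}

The vectors $W_i=(\lambda_i,Z_i,Y_i(0),Y_i(1))$ share one law, which does not vary with $(N,T_0)$. The matrix $\E[\lambda_i\lambda_i']$ is finite and positive definite, and $U_{1i}$ and $U_{0i}$ have finite variances. Averages of integrable functions of $W_i$ obey the weak law of large numbers, and $N^{-1/2}\sum_i(U_{1i},U_{0i},S_i')'$ converges to the centred normal law with the covariance matrix of one summand.

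Both limit theorems are automatic under random sampling. The assumption makes explicit the sampling framework and the regularity conditions that FMM invoke in their proof, and it involves no estimated quantity. The variances of $U_{1i}$ and $U_{0i}$ must be finite for the limiting variance below to be finite.

The last assumption does not appear in FMM, and is used only in the second part of our theorem. It concerns
\[
u_i=\frac1{T_0}\sum_tF_t\xi_{it},
\]
the error that least squares would make in $\lambda_i$ if the factors were observed.

\begin{assumption}\label{a5}
Fourth moments and weak exogeneity.
\end{assumption}

We require that (a) $\E\|\sqrt{T_0}\,u_i\|^4\le M$ for all $i$, and that (b) $\sum_ia_iu_i=o_p(\sqrt N)$ when $a_i$ is
\begin{equation}\label{eq:weights}
Z_i-e_i,\qquad U_{0i},\qquad\text{or a coordinate of }e_i(1-e_i)\lambda_i.
\end{equation}
Remark \ref{rem:exo} gives primitive conditions for (b).

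\subsection{Estimation strategy}

The estimator is that of FMM. In the first step, $\hat F$ is $\sqrt{T_0}$ times a matrix of orthonormal eigenvectors for the $r$ largest eigenvalues of $\bY\bY'$, and $\hat\Lambda=\bY'\hat F/T_0$ has rows $\hat\lambda_i'$. In the second, $\hat\beta$ maximizes the logistic likelihood of the $Z_i$ given the $\hat\lambda_i$, and the fitted odds are $\hat w_i=\exp(\hat\lambda_i'\hat\beta)$. In the third,
\[
\hatt=\hat\tau_1-\hat\tau_0
=\frac{\sum_iZ_iY_i}{\sum_iZ_i}-\frac{\sum_i(1-Z_i)\hat w_iY_i}{\sum_i(1-Z_i)\hat w_i}.
\]
The proof shows that these quantities exist with probability tending to one. Define
\begin{gather*}
H_\beta=\E[U_{0i}\lambda_i],\qquad E_{\beta\beta}=\E[e_i(1-e_i)\lambda_i\lambda_i'],\\
I_i(x)=\eta^{-1}\big\{U_{1i}-U_{0i}(x)-H_\beta'E_{\beta\beta}^{-1}S_i(x)\big\}.
\end{gather*}
The matrix $E_{\beta\beta}$ is positive definite because $0<e_i<1$. The variable $I_i=I_i(\lambda_i)$ is exactly the influence function of FMM, since their constants $\eta_1$ and $\eta_2$ both equal $\eta$ and $\partial e_i/\partial\beta=e_i(1-e_i)\lambda_i$.

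\begin{theorem}\label{thm}
Let Assumptions \ref{a1}--\ref{a4} hold and let $N,T_0\to\infty$. Suppose that either
\begin{enumerate}
\item[(i)] $N/T_0\to0$, or
\item[(ii)] $\sqrt N/T_0\to0$ and Assumption \ref{a5} holds.
\end{enumerate}
Then
\begin{equation}\label{eq:clt}
\sqrt N\big(\hatt-\att\big)=\frac1{\sqrt N}\sum_iI_i+o_p(1)\xrightarrow{d}\mathcal N\big(0,\E[I_i^2]\big).
\end{equation}
\end{theorem}

Appendix \ref{app:thm} contains the proof. The condition $\sqrt{T_0}/N\to0$ is needed in neither case.

\begin{remark}[Primitive conditions for weak exogeneity]\label{rem:exo}
Suppose that the errors are centred and independent of $(F,W_1,\dots,W_N)$, and that their $NT_0\times NT_0$ covariance matrix has norm at most $M$. The conditional second moment of $\|\sum_ia_iu_i\|$ is then at most $Mr\sum_ia_i^2/T_0=O_p(N/T_0)$, so Assumption \ref{a5}(b) holds. One may add to such errors any term $c_t\zeta_i$ with $\sum_tc_tF_t=O_p(1)$ and $\E[\zeta_i^2]\le M$. This changes $\sum_ia_iu_i$ by $O_p(N/T_0)$, which is $o_p(\sqrt N)$ in case (ii). In particular, (b) holds for the Gaussian AR(1) errors with Toeplitz cross-sectional covariance simulated by FMM, under which $Y_i$ is correlated with past errors: take $\zeta_i=\xi_{iT}$ and $c_t=\phi^{T-t}$, where $\phi$ is the autoregressive coefficient.
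\end{remark}

\begin{remark}[Intercept and observed covariates]
Observed regressors can be appended to the loadings in the second and third steps, as coordinates measured without error. The proof is unchanged if the assumptions on selection, sampling and exogeneity hold for the enlarged vector.
\end{remark}

\section{Counterexamples}

The three designs below have $r=1$, $F_t=1$ and independent units. The loading $\lambda_i$ equals $\pm1$ with equal probabilities and $\beta=1$. The variables $\varepsilon_{it}$, $t\le T$, are i.i.d.\ standard normal and independent of loadings and treatments. We take $Y_i(1)=Y_i(0)$, so that $\att=0$.

\begin{proposition}\label{prop}
Let $T_0\to\infty$ and put $\theta=\tanh(1/2)$.
\begin{enumerate}
\item[(A)] If $\xi_{it}=\varepsilon_{it}$, $Y_i=\lambda_i+\varepsilon_{iT}$ and $N=T_0^2$, then
\[
\sqrt N\,\hatt\xrightarrow{d}\mathcal N\big(\mu,\E[I_i^2]\big),\qquad \mu=(1-\theta^2)(1-\theta/2)\approx0.605.
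\]
\item[(B)] If $\xi_{it}=\varepsilon_{it}$, $Y_i=T_0^{-1/2}\sum_{t\le T_0}\varepsilon_{it}$ and $N=T_0$, then
$\sqrt N\,\hatt\xrightarrow{d}\mathcal N(-1,\E[I_i^2])$.
\item[(C)] Let the $B_i$ be independent of all the variables above, equal to $1$ and to $-1$ with probability $T_0^{-5/4}$ each, and zero otherwise. If $\xi_{it}=\varepsilon_{it}+T_0^{1/10}B_i$, $Y_i=\varepsilon_{iT}$ and $N=\lfloor T_0^{3/2}\rfloor$, then $\sqrt N\,|\hatt|\to\infty$ in probability.
\end{enumerate}
\end{proposition}

Appendix \ref{app:prop} contains the proof. Each design satisfies Assumptions \ref{a1}--\ref{a4} and the hypotheses of FMM, including $\sqrt{T_0}/N\to0$. Indeed, the errors are centred, independent across units, and have bounded eighth moments. In (C) the extra component adds only $2T_0^{-21/20}$ to each autocovariance, so it affects neither summability nor the normal limits of $T_0^{-1/2}\sum_t\xi_{it}$ and $N^{-1/2}\sum_i\lambda_i\xi_{it}$. The errors are also independent of $(\lambda_i,Z_i)$, so the orthogonality between the logistic score and $u_i$, which FMM add in the course of their proof, holds as well.

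Design (A) is a one-factor model with i.i.d.\ Gaussian errors in every period. It satisfies Assumption \ref{a5}, so the rate in case (ii) cannot be relaxed to $\sqrt N=O(T_0)$. Design (B) shows that the rate in case (i) cannot be relaxed to $N=O(T_0)$. It also meets every requirement of case (ii) except Assumption \ref{a5}(b), while design (C) meets every requirement except Assumption \ref{a5}(a).

\section{Conclusion}

The limit law proposed by FMM is correct when the pre-treatment period is long enough, and it can be derived by elementary means. Their assumptions suffice when $T_0$ is large relative to $N$. With weakly exogenous errors and a fourth-moment bound, $T_0$ need only be large relative to $\sqrt N$. The ratio $\sqrt N/T_0$ is about $0.2$ in both their baseline simulation and their application, and our counterexamples do not contradict their numerical findings. For panels with $\sqrt N$ comparable to $T_0$, design (A) shows that a bias correction is needed in general; we have not pursued one here.

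\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm}}\label{app:thm}

We use two lemmas. The first compares PCA with least squares on the true factors.

\begin{lemma}\label{lem:pca}
Let Assumptions \ref{a2} and \ref{a4} hold, with $\sqrt N=O(T_0)$. Then $A=F'\hat F/T_0$ is invertible with probability tending to one, and the rows $x_i'$ of $\hat\Lambda A^{-1}$ satisfy
\[
x_i=\lambda_i+u_i+\rho_i,\qquad\sum_i\|\rho_i\|^2=o_p(1).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:err1}, the symmetric matrix $\E[\Xi\Xi']$ has absolute row sums at most $MN$, and the squared entries of $\Xi\Xi'-\E[\Xi\Xi']$ have expected sum at most $MNT_0^2$. With \eqref{eq:err2}, this gives
\[
\|\Xi\|^2=O_p(N+T_0\sqrt N)=O_p(T_0\sqrt N),\qquad\|\Xi\Lambda F'\|=O_p(T_0\sqrt N).
\]
Write $\bY\bY'\hat F=\hat FV$, with $V$ the diagonal matrix of leading eigenvalues. Weyl's inequality for the $r$th singular value gives $\sigma_r(\bY)\ge\sqrt{T_0}\,\sigma_r(\Lambda)-\|\Xi\|$. Since $\sigma_r(\Lambda)^2/N$ has a positive limit, $\|V^{-1}\|=O_p(1/(NT_0))$. The projection $Q=\mathbf I_{T_0}-FF'/T_0$ satisfies $Q\bY=Q\Xi$, so
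\[
\|Q\hat F\|=\|Q(\Xi\Lambda F'+\Xi\Xi')\hat FV^{-1}\|=O_p\big(\sqrt{T_0/N}\big).
\]
The orthogonal decomposition $\hat F=FA+Q\hat F$ now gives $A'A=\mathbf I_r+O_p(1/N)$ and
\[
\hat\Lambda A^{-1}=\bY'F/T_0+\Xi'Q\hat FA^{-1}/T_0 .
\]
The first matrix on the right has rows $(\lambda_i+u_i)'$. The second has $r$ columns and norm $O_p(N^{-1/4})$, so its squared entries sum to $O_p(N^{-1/2})$.
\end{proof}

The second lemma linearizes the last two steps while leaving the regressors as they are. Put $\varphi_i(x)=(U_{0i}(x),S_i(x)')'$.

\begin{lemma}\label{lem:ipw}
Let Assumptions \ref{a1}, \ref{a3} and \ref{a4} hold. Let $x_1,\dots,x_N$ be any random vectors with $\max_i\|x_i-\lambda_i\|=o_p(1)$ and $\sum_i\varphi_i(x_i)=O_p(\sqrt N)$. The estimator computed with $x_i$ in place of $\hat\lambda_i$ satisfies
\[
\sqrt N\big(\hatt-\att\big)=\frac1{\sqrt N}\sum_iI_i(x_i)+o_p(1).
\]
\end{lemma}

\begin{proof}
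Since $\E\|\lambda_i\|^2<\infty$, we have $N\Pr(\|\lambda_i\|>\delta\sqrt N)\to0$ for every $\delta>0$, and hence $\max_i\|x_i\|=o_p(\sqrt N)$. Thus, uniformly in $i$ and in $h$ in any bounded set,
\begin{equation}\label{eq:index}
x_i'(\beta+h/\sqrt N)=\lambda_i'\beta+o_p(1).
\end{equation}
Let $L(h)$ be the logistic log-likelihood at $\beta+h/\sqrt N$. Its gradient at zero is $E_{\beta\beta}h^*$, where $h^*=E_{\beta\beta}^{-1}N^{-1/2}\sum_iS_i(x_i)=O_p(1)$. The derivative $\dot G$ is bounded and Lipschitz, so by \eqref{eq:index} and the law of large numbers its Hessian is
\[
-\frac1N\sum_i\dot G\big(x_i'(\beta+h/\sqrt N)\big)x_ix_i'=-E_{\beta\beta}+o_p(1).
\]
Therefore $L(h)-L(h^*)=-\frac12(h-h^*)'E_{\beta\beta}(h-h^*)+o_p(1)$, uniformly on bounded sets. For each $\delta>0$, with probability tending to one, $L$ is then smaller than $L(h^*)$ on the whole sphere $\|h-h^*\|=\delta$. Being concave, $L$ attains its maximum, and does so only inside that sphere. Hence $\hat h:=\sqrt N(\hat\beta-\beta)=h^*+o_p(1)$.

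By \eqref{eq:index} and the mean value theorem, uniformly in $i$,
\[
\hat w_i=\exp(\lambda_i'\beta)\{1+o_p(1)\},\qquad
\hat w_i-\exp(x_i'\beta)=\exp(\lambda_i'\beta)\{1+o_p(1)\}\,x_i'\hat h/\sqrt N .
\]
As $\E[|U_{0i}|(1+\|\lambda_i\|)]<\infty$, the law of large numbers turns these two relations into
\begin{align*}
\frac1N\sum_i(1-Z_i)\hat w_i&=\eta+o_p(1),\\
\frac1{\sqrt N}\sum_i(1-Z_i)\hat w_i(Y_i-\tau_0)&=\frac1{\sqrt N}\sum_iU_{0i}(x_i)+H_\beta'h^*+o_p(1).
\end{align*}
The second left-hand side divided by the first is $\sqrt N(\hat\tau_0-\tau_0)$. Subtracting this ratio from $\sqrt N(\hat\tau_1-\tau_1)=\eta^{-1}N^{-1/2}\sum_iU_{1i}+o_p(1)$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Lemma \ref{lem:pca} applies in both cases. Replacing $\hat\Lambda$ by $\hat\Lambda A^{-1}$ replaces $\hat\beta$ by $A\hat\beta$ and leaves the fitted odds unchanged. We may therefore compute $\hatt$ from $x_i=\lambda_i+d_i$, where $d_i=u_i+\rho_i$. We claim that, for each $a_i$ in \eqref{eq:weights},
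\begin{equation}\label{eq:key}
\sum_i\|d_i\|^4=o_p(1),\qquad\sum_ia_id_i=o_p(\sqrt N).
\end{equation}
It suffices to check this for $u_i$ and $\rho_i$ separately. Any array whose squared norms sum to $o_p(1)$ has both properties, the second by Cauchy--Schwarz and $\sum_ia_i^2=O_p(N)$. This covers $\rho_i$. In case (i) it also covers $u_i$, since $\E\sum_i\|u_i\|^2\le MN/T_0\to0$. In case (ii), Assumption \ref{a5} gives $\E\sum_i\|u_i\|^4\le MN/T_0^2\to0$ and the second property.

In particular, $\max_i\|d_i\|=o_p(1)$. On the unit ball around $\lambda_i$, the second derivatives of $\varphi_i$ are bounded by $Cm_i$, where $m_i=1+\|\lambda_i\|+|U_{0i}|$ is square integrable. By Taylor's formula, with probability tending to one,
\begin{equation}\label{eq:taylor}
\sum_i\{\varphi_i(x_i)-\varphi_i(\lambda_i)\}
=\sum_i\begin{pmatrix}U_{0i}\,\beta'd_i\\(Z_i-e_i)d_i-e_i(1-e_i)\lambda_i\,\beta'd_i\end{pmatrix}+R,
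\end{equation}
where
\[
\|R\|\le C\sum_im_i\|d_i\|^2\le C\Big(\sum_im_i^2\Big)^{1/2}\Big(\sum_i\|d_i\|^4\Big)^{1/2}.
\]
By \eqref{eq:key}, both terms on the right of \eqref{eq:taylor} are $o_p(\sqrt N)$. Since $\sum_i\varphi_i(\lambda_i)=O_p(\sqrt N)$, Lemma \ref{lem:ipw} applies, and $\sum_iI_i(x_i)=\sum_iI_i+o_p(\sqrt N)$. The central limit theorem now gives \eqref{eq:clt}.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}\label{app:prop}

Lemma \ref{lem:pca} applies to all three designs. We keep the notation $x_i$, $d_i$ and $m_i$ of the preceding proof.

\medskip\noindent\emph{Design (A).}
The $u_i$ are i.i.d.\ $\mathcal N(0,1/T_0)$ and independent of the $W_i$. As $N=T_0^2$, we have $\max_i|u_i|=o_p(1)$, $\max_i|d_i|=o_p(1)$ and $\sum_id_i^4=O_p(1)$. The linear term in \eqref{eq:taylor} is still $o_p(\sqrt N)$, and we expand $R$ one order further. The third derivatives of $\varphi_i$ are also bounded by $Cm_i$ near $\lambda_i$, so the cubic remainder is at most $C\max_i|d_i|\sum_im_id_i^2=o_p(\sqrt N)$. In the quadratic term, Cauchy--Schwarz lets us replace $d_i^2$ by $u_i^2$, because
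\[
\sum_i(d_i^2-u_i^2)^2\le\max_i(d_i+u_i)^2\sum_i\rho_i^2=o_p(1).
\]
With dots denoting derivatives, it follows that
\[
\frac1{\sqrt N}\sum_i\{\varphi_i(x_i)-\varphi_i(\lambda_i)\}
=\frac1{2N}\sum_i\ddot\varphi_i(\lambda_i)\,T_0u_i^2+o_p(1)\xrightarrow{p}\tfrac12\E[\ddot\varphi_i(\lambda_i)].
\]
Let $g=\dot G(1)=\dot G(-1)$. Then $\ddot U_{0i}=U_{0i}$ has mean zero, and $\ddot S_i=-2\dot G(\lambda_i)-\lambda_i\ddot G(\lambda_i)=-g(2-\theta)$. Moreover $E_{\beta\beta}=g$, $\tau_0=\E[\lambda_i\mid Z_i=1]=\theta$, and $H_\beta=\eta\operatorname{Var}(\lambda_i\mid Z_i=1)=\eta(1-\theta^2)$. By Lemma \ref{lem:ipw}, the normal limit is shifted by
\[
-\tfrac12\eta^{-1}H_\beta E_{\beta\beta}^{-1}\E[\ddot S_i]=(1-\theta^2)(1-\theta/2).
\]

\medskip\noindent\emph{Design (B).}
Here $Y_i$ is standard normal and independent of $(\lambda_i,Z_i)$, so $\tau_0=0$, and $u_i=Y_i/\sqrt N$. All of \eqref{eq:key} holds as before except for $a_i=U_{0i}$, where
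\[
\frac1{\sqrt N}\sum_iU_{0i}d_i=\frac1N\sum_i(1-Z_i)\exp(\lambda_i)Y_i^2+o_p(1)\xrightarrow{p}\eta .
\]
By \eqref{eq:taylor} and Lemma \ref{lem:ipw}, the normal limit is shifted by $-1$.

\medskip\noindent\emph{Design (C).}
Uniformly in $i$, $x_i=\lambda_i+T_0^{1/10}B_i+o_p(1)$, so $N^{-1}\sum_i|x_i-\lambda_i|=o_p(1)$. Each term of the log-likelihood at $b$ is $|b|$-Lipschitz in $x_i$. The average log-likelihood thus converges in probability, for each $b$, to its population version with the true loadings, whose unique maximizer is $1$. By concavity, $\hat\beta\in(1/2,2)$ with probability tending to one.

Let $K$ be the number of controls with $B_i=1$. It is binomial with mean asymptotic to $T_0^{1/4}/2$, so $\Pr(K\ge1)\to1$ and $K=o_p(N)$. With probability tending to one, these controls have $\hat w_i\ge\exp(T_0^{1/10}/2-1)$, while all other controls have $\hat w_i\le\exp(4)$. They therefore carry a share $1-o_p(1)$ of the total control weight, and by Cauchy--Schwarz the squared normalized weights sum to at least $\{1-o_p(1)\}/K$. The $Y_i$ are standard normal and independent of the treatments and the weights. Conditionally on these, $\sqrt N\,\hatt$ is centred normal with variance at least $\{1-o_p(1)\}N/K$, which diverges in probability. \qed

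\end{document}
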